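# Optimal Mixtures of $K$ Randomized Experiments under Network Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under network interference, a single A/B test gives a biased estimate of the total treatment effect. Jiang and Wang (2023) remove this bias in a linear model by running a cluster-based experiment and a Bernoulli experiment side by side and combining the two differences in means. We ask how many experiments should be mixed, and which ones. Consider a network with $n$ units, maximum degree $d$ and unknown edge weights. For fixed even $K$ and a fixed treatment probability, we construct an unbiased mixture of $K$ experiments with variance $O(d^{1+1/K}n^{-1})$. We prove that no mixture of $K$ or $K+1$ experiments, biased or not, has worst-case mean squared error of smaller order than $\min\{1,d^{1+1/K}n^{-1}\}$. The upper bound assumes that units have bounded total influence, and it loses a factor $\log d$ otherwise. With known weights, two experiments already attain $d/n$ up to logarithms. These gains require negatively correlated treatments: without them, unbiased mixtures have worst-case variance $\Omega(d^2n^{-1})$. This also closes the gap between $d^{1.5}$ and $d^2$ left by Jiang and Wang.

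## 1 Introduction

Experimentation platforms routinely split a population into parts, run a separate experiment on each part, and report one difference in means per experiment. A launch decision, however, depends on the total treatment effect (TTE), which compares treating everyone with treating no one. The two quantities differ when units interact. A feature that encourages users to share videos, for example, also raises the watch time of their untreated friends, so the reported difference understates the effect of a launch.

Jiang and Wang (2023) showed that two biased reports can be combined into an unbiased one. Their *mixed design* uses cluster-based randomization on one part of the network and Bernoulli randomization on the other. The first experiment captures a known fraction of the spillover and the second captures none, so a linear extrapolation recovers the TTE. With known edge weights, they bound the variance by $O(d^2/n)$ and prove a lower bound of $\Omega(d^{1.5}/n)$. With unknown weights, their *weight-invariant* design has variance $O(d^3/n)$.

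The principle behind this design does not require two experiments, or these particular two. In this paper, we allow $K$ experiments, called *arms*, each with an arbitrary design, and we determine the best achievable rate. Our construction divides the spectrum of the network into bands. For each band, one arm correlates treatments along the eigenvectors with positive eigenvalues, and another along those with negative eigenvalues. The contrast between the two arms measures the spillover carried by that band.

Section 3 defines mixtures and gives the basic construction. Section 4 treats known weights. There, two arms attain variance $d/n$ up to logarithms, and no number of arms improves on $d/n$. If treatments are nonnegatively correlated, as in the cluster-based and Bernoulli arms above, the optimal rate is $d^2/n$.

Section 5 contains the main result. For unknown weights, bounded influence and $K\ge2$ arms, the optimal worst-case mean squared error (MSE) is

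$$\Theta\Big(\min\Big\{1,\ \frac{d^{\,1+1/(2\lfloor K/2\rfloor)}}{n}\Big\}\Big).$$

Thus two experiments give $d^{3/2}/n$, a third does not help, and four give $d^{5/4}/n$. If one of two arms is Bernoulli, the rate cannot improve on $d^2/n$, whatever the other arm is. Section 6 gives confidence intervals.

## 2 Related Works

Cluster-based randomization is the standard design for reducing interference bias (Ugander et al., 2013; Ugander and Yin, 2023). Saveski et al. (2017) and Pouget-Abadie et al. (2019) run it alongside a Bernoulli experiment to test for interference, and Pouget-Abadie et al. (2018) compare two clusterings in the same way. The closest work is Jiang and Wang (2023). We take from it the outcome model, the use of a mixture for estimation, and the notion of weight invariance. To our knowledge, the dependence of the error on the number of arms has not been studied.

Other approaches weight each outcome according to the assignment around that unit. These include the pseudoinverse estimator (Cortez-Rodriguez et al., 2023; Eichhorn et al., 2024) and the conflict graph design (Kandiros et al., 2024, 2026). The latter has variance $O(d^2/n)$ even without linearity, and we know of no published bound with a smaller exponent that holds for unknown weights on every network. Karwa and Airoldi (2026) obtain a minimax rate linear in the degree on networks with restricted growth. For known weights, Borusyak et al. (2026) jointly optimize the design and a recentered instrument. Our known-weight result is a benchmark for mixtures, and we do not claim that it improves on theirs. Our lower bounds concern mixtures and do not apply to these other estimators.

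Gaussian rounding (Goemans and Williamson, 1995) has been used to design network experiments by Chen et al. (2023), Thiyageswaran et al. (2026) and Borusyak et al. (2026). Altering the Gaussian covariance in advance, so that rounding gives exact correlations, is an idea of Krivine (1977). Lemma 2 is a version of the symmetric Grothendieck inequality (see Friedland and Lim, 2020) that also controls the operator norm. The proof of Theorem 2(b) is in the style of Delsarte's (1973) linear programming bound.

## 3 Problem Setup

For matrices, $\langle P,Q\rangle=\sum_{ij}P_{ij}Q_{ij}$, $\|P\|$ is the operator norm, and $P\circ Q$ is the entrywise product. The treatment probability is $p\in(0,1)$, and $\nu:=p(1-p)$. Logarithms are natural.

### 3.1 Model

Let $G$ be a known undirected graph on $[n]=\{1,\dots,n\}$ with adjacency matrix $A$, neighborhoods $\mathcal N_i$, and maximum degree at most $d$, where $d\ge2$. The treatment vector is $\mathbf z\in\{0,1\}^n$.

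**Assumption 1.** There are constants $\alpha_i,\beta_i,\gamma,v_{ij}$ such that
$$Y_i(\mathbf z)=\alpha_i+\beta_iz_i+\gamma\sum_{j\in\mathcal N_i}v_{ij}z_j .$$

**Assumption 2.** $0\le Y_i(\mathbf z)\le1$ for all $i$ and $\mathbf z$.

The weights may be asymmetric and of either sign. Our estimators are linear in the outcomes, so using another interval in Assumption 2 changes only constants. Put $V=(v_{ij})$ and $U=(u_{ij})=\gamma V$, with zeros off the edges. Assumption 2 implies $\sum_j|u_{ij}|\le1$ for each $i$. With $\bar\beta$ the mean of the $\beta_i$, the TTE is
$$\tau=\frac1n\sum_i\big(Y_i(\mathbf 1)-Y_i(\mathbf 0)\big)=\bar\beta+\frac1n\langle U,A\rangle .$$

The *influence* of unit $j$ is $\sum_i|u_{ij}|$. For $1\le\Delta\le d$, let $\mathcal M(G,\Delta)$ be the set of models that satisfy Assumptions 1–2 and
$$\frac1n\sum_j\Big(\sum_i|u_{ij}|\Big)^2\le\Delta .$$
Symmetric weights satisfy this with $\Delta=1$. The choice $\Delta=d$ imposes no restriction, because each influence is at most $d$ and their average is at most 1.

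### 3.2 Mixtures of Experiments, Estimator and Bias

**Definition 1 (Mixture of Experiments).** A mixture with $K$ arms has two stages.

1. Choose a partition $S_1,\dots,S_K$ of the units and real coefficients $w_1,\dots,w_K$. Empty arms are allowed. These choices may be random and may involve other random objects, such as clusters. Let $\mathcal F$ denote everything drawn at this stage.
2. Given $\mathcal F$, randomize the arms independently of one another. Within an arm, any joint distribution with $P(z_i=1\mid\mathcal F)=p$ is allowed.

The estimator is
$$\hat\tau=\frac1n\sum_{a=1}^Kw_a\sum_{i\in S_a}t_iY_i(\mathbf z),\qquad t_i:=\frac{z_i}{p}-\frac{1-z_i}{1-p}=\frac{z_i-p}{\nu}.$$

The design of Jiang and Wang has $K=2$, with $w_1=\rho/q$ and $w_2=(1-\rho)/(1-q)$ in their notation. A mixture is *weight-invariant* if it is unbiased for every model on $G$.

Define $R^a_{ij}=\operatorname{corr}(z_i,z_j\mid\mathcal F)$ for $i,j\in S_a$, and $R^a_{ij}=0$ otherwise. Each $R^a$ is positive semidefinite, and $\sum_aR^a$ is a correlation matrix.

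**Lemma 1.** *Every mixture satisfies*
$$\mathbb E[\hat\tau\mid\mathcal F]=\frac1n\sum_aw_a\Big(\sum_{i\in S_a}\beta_i+\langle U,R^a\rangle\Big).\tag{1}$$
*If $\boldsymbol\beta=0$ and $\gamma=0$, then $\tau=0$ and*
$$\mathbb E[\hat\tau^2\mid\mathcal F]=\frac1{n^2\nu}\sum_aw_a^2\,\boldsymbol\alpha^\top R^a\boldsymbol\alpha.\tag{2}$$

*Proof.* Given $\mathcal F$, we have $\mathbb Et_i=0$ and $\mathbb E[t_iz_j]=\nu\,\mathbb E[t_it_j]=\operatorname{corr}(z_i,z_j)$. This correlation is zero across arms. ∎

### 3.3 Pair the Arms to Prescribe Correlations

By Eq (1), a weight-invariant mixture needs $\mathbb E\sum_aw_aR^a_{ij}=1$ on the diagonal and on every edge. Binary variables cannot have an arbitrary correlation matrix, but we can prescribe the *difference* between two arms.

For $s\ge1$, let $\mathcal P(s)$ be the set of positive semidefinite $n\times n$ matrices with diagonal entries at most 1 and norm at most $s$. For $L\ge1$, let $\phi(x)=\max\{-L,\min\{L,x\}\}$, applied coordinatewise, and let $\kappa=P(|N(0,1)|\le L)>2/3$.

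**Lemma 2.** *For any $B^+,B^-\in\mathcal P(s)$, there are correlation matrices $\Gamma^+,\Gamma^-$ with the following property. If $\mathbf X^\pm\sim N(0,\Gamma^\pm)$ and $\Sigma^\pm=\operatorname{Cov}(\phi(\mathbf X^\pm))$, then $\|\Gamma^\pm\|\le2s$, $\|\Sigma^\pm\|\le2s$, and*
$$\Sigma^+_{ij}-\Sigma^-_{ij}=\frac{\kappa^2}{2}\,(B^+_{ij}-B^-_{ij})\qquad\text{for all }i\ne j.$$

Appendix A.1 proves this by an iteration that converges geometrically. Algorithm 1 applies the lemma once for each pair of arms.

> **Algorithm 1: Paired Gaussian Mixture**
>
> **Input:** $\Delta$ and, for each $l\in[k]$, numbers $\theta_l,s_l\ge1$ and matrices $B_l^+,B_l^-\in\mathcal P(s_l)$.
>
> 1. Set $K=2k$, $L=\sqrt{1+2\log\Delta}$ and $\omega_l=2K^2\theta_l/(\nu\kappa^2)$. Index the arms by $a=(l,\pm)$.
> 2. Set $w_{l,+}=2+L^2\omega_l$, $\;w_{l,-}=-L^2\omega_l$, and $\varepsilon_{l,\pm}=\sqrt{\omega_l/|w_{l,\pm}|}$.
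> 3. Obtain $\Gamma^{l,\pm}$ from $B_l^\pm$ by Lemma 2.
> 4. Assign each unit independently to a uniformly random arm.
> 5. Draw independent vectors $\mathbf X^a\sim N(0,\Gamma^a)$. Given these, treat each $i\in S_a$ independently with probability $p+\nu\varepsilon_a\phi(X_i^a)$.
>
> **Output:** The arms, their coefficients, and $\mathbf z$.

Since $\varepsilon_a\le1/L$, the probabilities in line 5 lie in $[0,1]$, and their mean is $p$. So Algorithm 1 is a mixture, with line 5 as its second stage.

**Lemma 3.** *Under Algorithm 1, every model satisfies*
$$\mathbb E[\hat\tau]=\bar\beta+\frac1n\Big\langle U,\sum_l\theta_l(B_l^+-B_l^-)\Big\rangle,$$
*and every model in $\mathcal M(G,\Delta)$ satisfies*
$$\operatorname{Var}(\hat\tau)\le\frac{200}{n}\max_l\ \theta_l^2\Big(\frac{K^4L^2s_l}{\nu^2}+\frac{K^5L^4}{\nu^3}\Big).$$

The proof is in Appendix A.2. It remains to write $A$ as a sum of such differences while keeping $\theta_l^2s_l$ small.

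**Lemma 4.** *Let $k\ge1$, $g=d^{1/(2k)}$, $\theta_l=\sqrt d\,g^{1-l}$ and $s_l=g^{2l-1}$. There are $B_l^\pm\in\mathcal P(s_l)$ with*
$$A=\sum_{l=1}^k\theta_l(B_l^+-B_l^-).$$
*Moreover, $1\le\theta_l\le\sqrt d$ and $\theta_l^2s_l=dg$ for every $l\in[k]$.*

*Proof.* Put an eigenvalue $\lambda$ of $A$ in band 1 if $|\lambda|\le\sqrt d\,g$, and in band $l\ge2$ if $\sqrt d\,g^{l-1}<|\lambda|\le\sqrt d\,g^l$. Since $\|A\|\le d$, the $k$ bands cover the spectrum. Let $A_l^\pm$ be the sum of $|\lambda|\mathbf e\mathbf e^\top$ over the orthonormal eigenpairs $(\lambda,\mathbf e)$ in band $l$ with $\pm\lambda>0$.

Then $\|A_l^\pm\|\le\sqrt d\,g^l=\theta_ls_l$. We also have $(A^2)_{ii}\le d$. Hence $(A_1^\pm)_{ii}\le((A_1^\pm)^2)_{ii}^{1/2}\le\sqrt d=\theta_1$. For $l\ge2$, the inequality $A_l^\pm\preceq A^2/(\sqrt d\,g^{l-1})$ gives $(A_l^\pm)_{ii}\le\theta_l$. Take $B_l^\pm=A_l^\pm/\theta_l$. ∎

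## 4 Mixtures under Known Interference

Suppose that $V$ is known, while $\boldsymbol\alpha$, $\boldsymbol\beta$ and $\gamma$ are not. We can then compute the share of the spillover carried by each band, so it suffices to measure one band.

**Theorem 1.** *For every $G$, $V$ and $\Delta$, there is a mixture with two arms that is unbiased for every model with weights $V$. If the model also lies in $\mathcal M(G,\Delta)$, then*
$$\operatorname{Var}(\hat\tau)\le\frac{8000\,(1+2\log\Delta)^2\,d\lceil\log d\rceil^2}{n\nu^3}.$$

*Proof.* Apply Lemma 4 with $k_0=\lceil\log d\rceil$ bands, so that $g\le2$. Choose $l$ to maximize $|W_l|$, where $W_l=\theta_l\langle V,B_l^+-B_l^-\rangle$. These numbers sum to $\langle V,A\rangle$, so $\langle V,A\rangle=ck_0W_l$ for some $c\in[-1,1]$.

Run Algorithm 1 with a single pair of arms, using the numbers $k_0\theta_l$ and $s_l$ and the matrices $|c|B_l^\pm$. Exchange the two matrices if $c<0$. By Lemma 3, the mean is $\bar\beta+\gamma\langle V,A\rangle/n=\tau$, and the variance is at most $200k_0^2d\,(32L^2/\nu^2+32L^4/\nu^3)/n$. Now use $\nu\le1/4$ and $L\ge1$. ∎

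The next theorem shows that this rate is optimal up to logarithms, and that it requires negative correlations.

**Theorem 2.** *Let $v_{ij}=1/d$ on every edge. Consider a mixture, with any number of arms, that is unbiased for every model with these weights.*

*(a) If $G$ is a disjoint union of cliques of size $d+1$, then some such model has $\operatorname{Var}(\hat\tau)\ge (d+1)/(4n\nu)$.*

*(b) If $G$ is a disjoint union of $d$-dimensional hypercubes and every $R^a$ has nonnegative entries, then the model $Y_i\equiv1$ has*
$$\operatorname{Var}(\hat\tau)\ge\frac{d^2}{4np(1-p)}.$$

The proof is in Appendix A.3. Part (b) covers the mixed design of Jiang and Wang under every fixed or randomized clustering. Their upper bound $O(d^2/(np(1-p)))$ is therefore sharp.

## 5 Mixtures under Unknown Interference

### 5.1 A Weight-invariant Design

When the weights are unknown, we measure every band.

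**Theorem 3.** *Let $K=2k$ be even. On every network, Algorithm 1 with the inputs of Lemma 4 is weight-invariant. With $L^2=1+2\log\Delta$, every model in $\mathcal M(G,\Delta)$ satisfies*
$$\operatorname{Var}(\hat\tau)\le\frac{200}{n}\Big(\frac{K^4L^2\,d^{1+1/K}}{\nu^2}+\frac{K^5L^4\,d}{\nu^3}\Big).$$
*For fixed $K$ and $p$, this is $O\big((1+\log\Delta)\,d^{1+1/K}/n\big)$.*

*Proof.* Combine Lemmas 3 and 4. The last claim uses $L^2\le1+2\log d\le2Kd^{1/K}$. ∎

With $K=2\lceil\log d\rceil$ arms, the bound is $d/n$ times a power of $\log d$.

### 5.2 A Matching Lower Bound

The bands in Lemma 4 get narrower as arms are added. We now show that the resulting trade-off holds for every mixture.

**Definition 2 (Clique expansion).** Let $H$ be a $D$-regular graph. Its $b$-expansion replaces each vertex by a clique of $b$ units, and joins all units of two cliques whenever the corresponding vertices are adjacent in $H$.

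The expansion has degree $(D+1)b-1$. Thus $D$ and $b$ can vary widely while the degree stays of order $d$.

**Theorem 4.** *There are an absolute constant $d_0$ and constants $c_k>0$ such that the following holds for all $k\ge1$, $d\ge d_0$ and $n\ge2(k+1)d$. On some network $G$ with $n$ units and maximum degree at most $d$, every mixture with at most $2k+1$ arms satisfies*
$$\sup_{\mathcal M(G,1)}\mathbb E(\hat\tau-\tau)^2\ge c_k\min\Big\{1,\frac{d^{1+1/(2k)}}{np(1-p)}\Big\}.$$

The proof is in Appendix A.4. The idea is that, when $H$ is an expander, a small bias requires both a positive and a negative coefficient of magnitude at least of order $\sqrt D$. Serving that component with a much larger coefficient inflates the variance. We take $k+1$ components whose values of $D$ are geometrically spaced. One of the two signs has at most $k$ arms, so some arm must serve two components, and its coefficient is too large for one of them.

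Let $\mathcal R_K(n,d,\Delta)=\max_G\inf\sup_{\mathcal M(G,\Delta)}\mathbb E(\hat\tau-\tau)^2$. The maximum is over networks with $n$ units and maximum degree at most $d$, and the infimum is over mixtures with $K$ arms.

**Corollary 1.** *Fix $K\ge2$ and $p$, and let $k=\lfloor K/2\rfloor$. There are $c,C>0$ such that, for $d\ge d_0$, $n\ge(K+2)d$ and $1\le\Delta\le d$,*
$$c\min\Big\{1,\frac{d^{1+1/(2k)}}n\Big\}\le\mathcal R_K(n,d,\Delta)\le C\min\Big\{1,(1+\log\Delta)\frac{d^{1+1/(2k)}}n\Big\}.$$
*In particular, for bounded $\Delta$, the error tends to zero if and only if $d=o(n^{2k/(2k+1)})$.*

*Proof.* Apply Theorems 3 and 4, and note that the estimator $\hat\tau=0$ has MSE at most 1. ∎

The same networks show that a Bernoulli arm is a poor partner for any other design.

**Theorem 5.** *Let $G$ be the network of Theorem 4 with $k=1$. Consider a mixture with any number of arms in which all arms with negative coefficients, or all arms with positive coefficients, use Bernoulli randomization. Then, for an absolute constant $c>0$,*
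$$\sup_{\mathcal M(G,1)}\mathbb E(\hat\tau-\tau)^2\ge c\min\Big\{1,\frac{d^2}{np(1-p)}\Big\}.$$

The proof is in Appendix A.5. The hypothesis holds for every mixture of one Bernoulli arm with one arbitrary arm; it holds vacuously if one of the two signs is absent.

## 6 Inference

The bounds in Theorems 1 and 3 can be computed before the experiment, taking $\Delta=d$ if nothing is known about influence. If $\bar\sigma^2$ is the relevant bound, Chebyshev's inequality shows that $\hat\tau\pm\bar\sigma/\sqrt\delta$ covers the TTE with probability at least $1-\delta$. The only experimental data needed are the $K$ differences in means. These intervals are conservative, and we do not prove asymptotic normality.

## 7 Conclusions

We have determined how the accuracy of a mixture depends on the number of experiments in it. With known weights, two arms attain $d/n$ up to logarithms. With unknown weights, $2k$ or $2k+1$ arms attain $d^{1+1/(2k)}/n$ and no better. Improving on $d^2/n$ with an unbiased mixture requires negatively correlated treatments.

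These results concern rates in $d$ and $n$. The constants are large, and we do not claim an advantage at small degrees. Three questions remain open: the sharp dependence on $p$, whether the factor $1+\log\Delta$ is necessary, and whether unboundedly many arms can attain $d/n$ without logarithms.

# Appendix

## A Proof of Main Results

The external results that we use are stated in Appendix A.6.

### A.1 Proof of Lemma 2

Expand $\phi=\sum_ma_mH_m$ in orthonormal Hermite polynomials. Only odd $m$ occur. For $Z\sim N(0,1)$,
$$a_1=\mathbb E\phi'(Z)=\kappa,\qquad\sum_mma_m^2=\mathbb E[\phi'(Z)^2]=\kappa .$$
Standard normals $Z,Z'$ that are jointly Gaussian with correlation $r$ satisfy
$$\mathbb E[\phi(Z)\phi(Z')]=\sum_ma_m^2r^m=\kappa^2\big(r+h(r)\big),\qquad h(r):=\kappa^{-2}\sum_{m\ge3}a_m^2r^m .$$
The series $h$ has nonnegative coefficients, and $h'(1)=1/\kappa-1\le1/2$. So $h$ is $\frac12$-Lipschitz on $[-1,1]$, and its coefficients sum to at most $1/2$. Write $h[P]$ for its entrywise application to a matrix.

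Let $P,Q\succeq0$ with all $Q_{ii}\le1$. The Schur product theorem gives $P\circ Q\succeq0$ and $(\|P\|I-P)\circ Q\succeq0$, so $\|P\circ Q\|\le\|P\|$. Hence $\mathcal P(s)$ is closed under entrywise powers, and $h[P]\in\frac12\mathcal P(s)$ for every $P\in\mathcal P(s)$. The map
$$(P^+,P^-)\mapsto\big(\tfrac12B^++h[P^-],\ \tfrac12B^-+h[P^+]\big)$$
therefore sends the closed set $\mathcal P(s)^2$ into itself. It is a $\frac12$-contraction in the entrywise maximum norm. Its fixed point satisfies
$$(P^++h[P^+])-(P^-+h[P^-])=\tfrac12(B^+-B^-).\tag{A1}$$

Let $\Gamma^\pm$ be $P^\pm$ with its diagonal raised to 1. This is a correlation matrix of norm at most $s+1\le2s$. Since $\Sigma^\pm=\sum_ma_m^2(\Gamma^\pm)^{\circ m}$ and $\sum_m a_m^2\le1$, we also have $\|\Sigma^\pm\|\le2s$. Off the diagonal, $\Sigma^\pm$ equals $\kappa^2(P^\pm+h[P^\pm])$, so Eq (A1) completes the proof. ∎

### A.2 Proof of Lemma 3

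**Mean.** A unit belongs to a given arm with probability $1/K$, and $\sum_aw_a=K$. So the direct effects in Eq (1) contribute $\bar\beta$. Distinct units $i,j$ both belong to arm $a$ with probability $K^{-2}$, and then $R^a_{ij}=\nu\varepsilon_a^2\Sigma^a_{ij}$. Since $w_{l,\pm}\varepsilon_{l,\pm}^2=\pm\omega_l$, Lemma 2 gives
$$\mathbb E\sum_aw_aR^a_{ij}=\sum_l\frac{\nu\omega_l\kappa^2}{2K^2}(B_l^+-B_l^-)_{ij}=\sum_l\theta_l(B_l^+-B_l^-)_{ij}.$$
The matrix $U$ has zero diagonal, so the formula for the mean follows.

**Variance.** Fix an arm $a=(l,\pm)$, and drop the indices from $s_l,\varepsilon_a,\mathbf X^a,\Gamma^a,\Sigma^a$. Put
$$\zeta_i=\mathbf 1\{i\in S_a\}\,t_i,\qquad T_a=\sum_i\zeta_iY_i(\mathbf z),\qquad\boldsymbol\phi=\phi(\mathbf X).$$
Let $\mathcal X$ denote all $K$ Gaussian vectors. Then $\mathbb E\zeta_i^2=1/(K\nu)$ and $\mathbb E[\boldsymbol\zeta\mid\mathcal X]=\varepsilon\boldsymbol\phi/K$. Each row of $U$ has absolute sum at most 1, so
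$$\operatorname{tr}(UMU^\top)\le n\quad\text{whenever all }|M_{ij}|\le1.\tag{A2}$$
We bound the two terms of $\operatorname{Var}(T_a)=\mathbb E\operatorname{Var}(T_a\mid\mathcal X)+\operatorname{Var}(\mathbb E[T_a\mid\mathcal X])$ separately.

*Step 1: the conditional variance.* Given $\mathcal X$, the pairs (arm of $j$, $z_j$) are independent across $j$. Replace the $j$th pair by a conditionally independent copy, marked by primes. This changes $T_a$ by
$$(\zeta_jY_j-\zeta_j'Y_j')+(z_j-z_j')(U^\top\boldsymbol\zeta)_j .$$
The Efron–Stein inequality and Eq (A2) with $M=I$ give
$$\mathbb E\operatorname{Var}(T_a\mid\mathcal X)\le\frac{4n}{K\nu}+\mathbb E\|U^\top\boldsymbol\zeta\|^2\le\frac{4n}{K\nu}+n\,\|\mathbb E\boldsymbol\zeta\boldsymbol\zeta^\top\|.$$
We have $\mathbb E\boldsymbol\zeta\boldsymbol\zeta^\top=\mathbb E\operatorname{Cov}(\boldsymbol\zeta\mid\mathcal X)+\varepsilon^2\Sigma/K^2$. The first matrix is diagonal with entries at most $1/(K\nu)$. Thus
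$$\mathbb E\operatorname{Var}(T_a\mid\mathcal X)\le\frac{5n}{K\nu}+\frac{2sn}{K^2L^2}.\tag{A3}$$

*Step 2: the conditional mean.* Write $\mathbb E[z_j\mid\mathcal X]=\pi_j+\nu\varepsilon\phi_j/K$, where
$$\pi_j=p+\frac\nu K\sum_{a'\ne a}\varepsilon_{a'}\phi(X_j^{a'})\in[0,1].$$
Since $t_iz_i=z_i/p$, we have $\mathbb E[\zeta_iz_i\mid\mathcal X]=(1+(1-p)\varepsilon\phi_i)/K$. Conditional independence then gives
$$\mathbb E[T_a\mid\mathcal X]=\frac{n\bar\beta}K+\frac\varepsilon K\boldsymbol\mu^\top\boldsymbol\phi+\frac{\nu\varepsilon^2}{K^2}F,\qquad F:=\boldsymbol\phi^\top U\boldsymbol\phi,$$
with $\mu_i=\alpha_i+(1-p)\beta_i+\sum_ju_{ij}\pi_j$. Each $\mu_i$ is the value of the affine function $Y_i$ at a point of $[0,1]^n$, so $\mu_i\in[0,1]$. The vector $\boldsymbol\mu$ is independent of the centered vector $\boldsymbol\phi$. Hence $\operatorname{Var}(\boldsymbol\mu^\top\boldsymbol\phi)=\mathbb E[\boldsymbol\mu^\top\Sigma\boldsymbol\mu]\le2sn$.

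To bound $\operatorname{Var}(F)$, let $\chi_j=\mathbf 1\{|X_j|\le L\}$. As a function of $\mathbf X$, $F$ is Lipschitz, and almost surely its gradient is $\mathbf y_1+\mathbf y_2-\mathbf y_3$, where
$$\mathbf y_1=\boldsymbol\chi\circ(U\boldsymbol\phi),\qquad\mathbf y_2=U^\top\boldsymbol\phi,\qquad\mathbf y_3=(\mathbf 1-\boldsymbol\chi)\circ(U^\top\boldsymbol\phi).$$
The entries of $\Gamma$ and $\Sigma$ lie in $[-1,1]$, and $P(|X_j|>L)\le e^{-L^2/2}\le1/\Delta$. Using Eq (A2),
$$\begin{aligned}
\mathbb E[\mathbf y_1^\top\Gamma\mathbf y_1]&\le2s\operatorname{tr}(U\Sigma U^\top)\le2sn,\\
\mathbb E[\mathbf y_2^\top\Gamma\mathbf y_2]&=\langle\Sigma,U\Gamma U^\top\rangle\le2s\operatorname{tr}(U\Gamma U^\top)\le2sn,\\
\mathbb E[\mathbf y_3^\top\Gamma\mathbf y_3]&\le\frac{2sL^2}{\Delta}\sum_j\Big(\sum_i|u_{ij}|\Big)^2\le2snL^2 .
\end{aligned}$$
The Gaussian Poincaré inequality gives $\operatorname{Var}(F)\le3(4sn+2snL^2)\le18snL^2$. Since $\nu\le1/4$, $K\ge2$ and $\varepsilon\le1/L$,
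$$\operatorname{Var}(\mathbb E[T_a\mid\mathcal X])\le2\cdot\frac{2sn}{K^2L^2}+2\cdot\frac{18\nu^2sn}{K^4L^2}\le\frac{6sn}{K^2L^2}.\tag{A4}$$

*Step 3: combining the arms.* Eqs (A3) and (A4) give
$$\operatorname{Var}(T_a)\le n\Big(\frac5{K\nu}+\frac{8s_l}{K^2L^2}\Big).$$
Because $\kappa>2/3$ and $K^2/\nu\ge16$, we have $|w_a|\le5K^2L^2\theta_l/\nu$. Substituting both bounds into $\operatorname{Var}(\hat\tau)\le K^2n^{-2}\max_aw_a^2\operatorname{Var}(T_a)$ proves the lemma. ∎

### A.3 Proof of Theorem 2

**(a)** Let $x_a=\sum_C\mathbf 1_C^\top R^a\mathbf 1_C/(n(d+1))$, where the sum is over the cliques. Then $x_a\ge0$ and $\sum_ax_a\le1$.

Consider the model in which $Y_i$ is the average treatment in the clique of $i$. It has $\beta_i=1/(d+1)$, $\gamma=d/(d+1)$ and $\tau=1$. By Eq (1), unbiasedness means $\mathbb E\sum_aw_ax_a=1$. The Cauchy–Schwarz inequality gives $\mathbb E\sum_aw_a^2x_a\ge1$.

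Now let $\boldsymbol\beta=0$ and $\gamma=0$, and let $\boldsymbol\alpha$ be constant on each clique, with independent uniform values in $\{0,1\}$. Then $\mathbb E\boldsymbol\alpha\boldsymbol\alpha^\top\succeq\frac14\sum_C\mathbf 1_C\mathbf 1_C^\top$. By Eq (2), the variance averaged over $\boldsymbol\alpha$ is at least $(d+1)/(4n\nu)$. Some choice of $\boldsymbol\alpha$ attains at least this average.

**(b)** For $r\in[0,1]$, let $M_{ij}=(-r)^{\operatorname{dist}(i,j)}$ within a hypercube, and $M_{ij}=0$ between hypercubes. Each block of $M$ is the $d$th tensor power of $\begin{pmatrix}1&-r\\-r&1\end{pmatrix}$, so $M\succeq0$.

For a nonempty arm, let $\sigma_a=\mathbf 1^\top R^a\mathbf 1$. The entries of $R^a$ are nonnegative, so $\sigma_a\ge|S_a|$ and
$$0\le\langle M,R^a\rangle\le|S_a|-r\langle A,R^a\rangle+r^2\sigma_a .$$
Taking $r=\sqrt{|S_a|/\sigma_a}$ gives $0\le\langle A,R^a\rangle\le2\sqrt{|S_a|\sigma_a}$. Unbiasedness for the model $Y_i=\frac1d\sum_{j\in\mathcal N_i}z_j$ and the Cauchy–Schwarz inequality now imply
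$$1=\frac1{nd}\,\mathbb E\sum_aw_a\langle A,R^a\rangle\le\frac2{d\sqrt n}\Big(\mathbb E\sum_aw_a^2\sigma_a\Big)^{1/2}.$$
By Eq (2), the model $Y_i\equiv1$ has variance $\mathbb E\sum_aw_a^2\sigma_a/(n^2\nu)\ge d^2/(4n\nu)$. ∎

### A.4 Proof of Theorem 4

*Step 1: the network.* Let $c_0$ be the constant of Theorem 6. Fix an even integer $D_0\ge25c_0^2$, and set $d_0=2D_0$. Define
$$r=\Big\lfloor\Big(\frac d{2D_0}\Big)^{1/k}\Big\rfloor,\qquad m=r^k\Big\lfloor\frac n{(k+1)r^k}\Big\rfloor,\qquad D_l=D_0r^l,\qquad b_l=r^{k-l}$$
for $l=0,\dots,k$. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$,
$$r\ge\frac12\Big(\frac d{2D_0}\Big)^{1/k},\qquad\frac d{2^{k+1}}\le D_lb_l\le\frac d2,\qquad m\ge\frac n{2(k+1)}\ge d.\tag{A5}$$
In particular, $N_l:=m/b_l$ is an integer with $N_l\ge2D_l$. Let $H_l$ be a $D_l$-regular graph on $N_l$ vertices given by Theorem 6.

Let $G$ consist of the $b_l$-expansions of $H_l$ for $l=0,\dots,k$, together with $n-(k+1)m$ isolated units. Each expansion has $m$ units, and all degrees are at most $2D_lb_l\le d$.

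*Step 2: test models.* For each component $l$, we use four tests. In each, outcomes are zero outside the component. Inside it:

1. $Y_i$ is the average treatment in the clique of $i$.
2. $Y_i$ is the average treatment over the $D_l$ adjacent cliques.
3. $Y_i=1$.
4. $Y_i=\alpha_i$ is constant on each clique, with independent uniform values in $\{0,1\}$.

All these models have symmetric weights, so they lie in $\mathcal M(G,1)$. Let $\mathcal E$ be the sum of $\mathbb E[(\hat\tau-\tau)^2\mid\mathcal F]$ over the $4(k+1)$ tests, averaging over $\boldsymbol\alpha$ in the fourth. The worst-case MSE is at least $\mathbb E[\mathcal E]/(4(k+1))$. So it suffices to bound $\mathcal E$ from below for each realization of $\mathcal F$.

If $\mathcal E\ge(m/(4n))^2$, then $\mathcal E\ge1/(64(k+1)^2)$ and we are done. From now on, assume
$$\mathcal E<\Big(\frac m{4n}\Big)^2.\tag{A6}$$

*Step 3: each component needs both signs.* Fix a component and drop the index $l$. Let its cliques be $C_1,\dots,C_N$. Define the positive semidefinite matrix $Q^a$ by $Q^a_{uv}=b^{-2}\mathbf 1_{C_u}^\top R^a\mathbf 1_{C_v}$, and put
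$$x_a=\frac{\operatorname{tr}Q^a}N,\qquad y_a=\frac{\langle A_H,Q^a\rangle}{ND},\qquad e_a=\frac{\mathbf 1^\top Q^a\mathbf 1}{N^2}.$$
These are the averages of $R^a$ within cliques, between adjacent cliques, and over the whole component. We have $x_a,e_a\ge0$, $\sum_ax_a\le1$ and $\sum_ae_a\le1$. Since $Q^a\succeq0$, Theorem 6 gives
$$|y_a-e_a|=\frac{|\langle A_H-\frac DN\mathbf 1\mathbf 1^\top,\,Q^a\rangle|}{ND}\le\frac{c_0x_a}{\sqrt D}.\tag{A7}$$

Tests 1 and 2 have $\tau=m/n$. By Eq (1), their conditional means are $\frac mn\sum_aw_ax_a$ and $\frac mn\sum_aw_ay_a$. By Eq (2), test 3 has conditional MSE $\frac{m^2}{n^2\nu}\sum_aw_a^2e_a$. So Eq (A6) implies
$$\Big|\sum_aw_ax_a-1\Big|\le\frac14,\qquad\Big|\sum_aw_ay_a-1\Big|\le\frac14,\qquad\sum_a|w_a|e_a\le\Big(\sum_aw_a^2e_a\Big)^{1/2}\le\frac14 .$$
Hence $\sum_aw_a(y_a-e_a)\ge1/2$, and Eq (A7) yields $\sum_a|w_a|x_a\ge\sqrt D/(2c_0)$. On the other hand, $|\sum_aw_ax_a|\le5/4\le\sqrt D/(4c_0)$. Restoring the index $l$, we conclude that
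$$\sum_{a:\,w_a>0}|w_a|x_{a,l}\ge\frac{\sqrt{D_l}}{8c_0}\qquad\text{and}\qquad\sum_{a:\,w_a<0}|w_a|x_{a,l}\ge\frac{\sqrt{D_l}}{8c_0}.\tag{A8}$$
In test 4, $\mathbb E\boldsymbol\alpha\boldsymbol\alpha^\top\succeq\frac14\sum_u\mathbf 1_{C_u}\mathbf 1_{C_u}^\top$, so Eq (2) gives
$$\mathcal E\ge\frac{b_lm}{4n^2\nu}\sum_aw_a^2x_{a,l}.\tag{A9}$$
Nothing so far depends on the number of arms.

*Step 4: one arm serves two components.* There are at most $2k+1$ arms, so one sign is carried by at most $k$ of them. By Eq (A8), each of the $k+1$ components has an arm of that sign with
$$|w_a|x_{a,l}\ge\frac{\sqrt{D_l}}{8c_0k}.$$
Some arm $a$ therefore satisfies this for two components $l<l'$. Since $x_{a,l'}\le1$, we have $|w_a|\ge\sqrt{D_{l'}}/(8c_0k)$. Thus
$$w_a^2x_{a,l}\ge\frac{\sqrt{D_lD_{l'}}}{64c_0^2k^2}\ge\frac{D_l\sqrt r}{64c_0^2k^2}.$$
Eq (A9) now gives
$$\mathcal E\ge\frac{m\,D_lb_l\sqrt r}{256c_0^2k^2n^2\nu}.$$
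By Eq (A5), this is at least $d^{1+1/(2k)}/(n\nu)$ times a positive constant that depends only on $k$. ∎

### A.5 Proof of Theorem 5

Follow Steps 1–3 of Appendix A.4 with $k=1$. As there, we may assume Eq (A6). Consider component $0$, where $b_0=r\ge d/(4D_0)$.

A Bernoulli arm has diagonal $R^a$, so the values $x_{a,0}$ of all Bernoulli arms sum to at most $1/b_0$. Apply Eq (A8) to the sign carried only by Bernoulli arms. The Cauchy–Schwarz inequality gives
$$\sum_aw_a^2x_{a,0}\ge\frac{b_0D_0}{64c_0^2}\ge\frac{b_0}4 .$$
By Eq (A9) and $m\ge n/4$,
$$\mathcal E\ge\frac{b_0^2m}{16n^2\nu}\ge\frac{d^2}{1024D_0^2\,n\nu}.\qquad∎$$

### A.6 Theorems Used

**Theorem 6** (Cook et al., 2018; Tikhomirov and Youssef, 2019). *There is an absolute constant $c_0\ge1$ such that, for every even $D\ge4$ and every $N\ge2D$, some simple $D$-regular graph $H$ on $N$ vertices has adjacency matrix $A_H$ with*
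$$\Big\|A_H-\frac DN\mathbf 1\mathbf 1^\top\Big\|\le c_0\sqrt D .$$

A uniformly random regular graph has this property with high probability. The first paper covers $D\le N^{2/3}$, and the second covers $N^{2/3}\le D\le N/2$. Bounded values of $N$ are absorbed into $c_0$.

**Theorem 7** (Boucheron et al., 2013, Theorems 3.1 and 3.20).

*(Efron–Stein) Let $T$ be a square-integrable function of independent variables, and let $T^{(j)}$ be obtained by replacing the $j$th variable with an independent copy. Then $\operatorname{Var}(T)\le\frac12\sum_j\mathbb E(T-T^{(j)})^2$.*

*(Gaussian Poincaré) Let $\mathbf X\sim N(0,\Gamma)$, and let $F$ be Lipschitz and almost surely differentiable at $\mathbf X$. Then $\operatorname{Var}(F(\mathbf X))\le\mathbb E[\nabla F(\mathbf X)^\top\Gamma\,\nabla F(\mathbf X)]$.*

The second statement is the standard Gaussian inequality, extended to Lipschitz functions by approximation and applied to $\mathbf x\mapsto F(\Gamma^{1/2}\mathbf x)$.
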